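# How Much Can the Kernel Buy? A Sharp 0.864 Bound for Mann–Whitney against All S-Shaped Generalized U Tests of Location Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized U tests compare the two arms of an A/B test by averaging a monotone kernel of pairwise outcome differences. We determine how much efficiency the choice of kernel can add to the Mann–Whitney test. We consider location shifts of a square-integrable density, and kernels with finite second moment that are *S-shaped*: odd, nondecreasing, and concave on the positive half-line. The identity, Huber, and centered logistic and probit kernels all qualify, at every bandwidth. We (i) prove that Mann–Whitney has Pitman efficiency at least $108/125=0.864$ relative to every such test, and identify all cases of equality; and (ii) show that no positive bound holds if concavity is dropped. The classical Hodges–Lehmann bound is the case of the identity kernel. Its constant is unchanged when the competitor may tune an S-shaped kernel with full knowledge of the distribution.

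## 1 Introduction

Revenue metrics in A/B tests are often heavy-tailed, and samples are costly, so the choice of test matters. Wei, Nguyen, Zelditch and Chen [1] review the efficiency of the Mann–Whitney U test (MWU) relative to the t-test. They then propose a *generalized U* statistic, in which the analyst chooses a monotone kernel $\varphi$ of the difference between a treated and a control outcome. The sign kernel gives MWU, the identity gives the t-test, and logistic or probit kernels lie between them.

This raises the question of how many samples a well-chosen kernel can save. Three facts suggest that the saving could be large: (i) the family of kernels is infinite-dimensional; (ii) a mixture of two kernels can be more efficient than either; (iii) other simple competitors, such as the median and normal-scores tests, can beat MWU by an unbounded factor.

In this paper we show that, for location shifts and S-shaped kernels, the saving is at most 13.6%. The key contributions are:

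1) **A sharp lower bound.** For every square-integrable density, MWU has Pitman efficiency at least $108/125$ relative to every S-shaped kernel with finite second moment. The density need not be symmetric, unimodal or smooth (Theorem 1).

2) **A sharp inequality behind the bound.** One fixed rank score controls the Huber kernels of all bandwidths simultaneously, and therefore controls all their mixtures (Theorem 2).

3) **Examples and consequences.** The bound fails for kernels that are only monotone. It carries over to doubly robust statistics computed from true residuals, and to convoluted rank regression with a symmetric unimodal smoothing density.

The rest of Section 1 covers related work and the setup. Section 2 states the main results, and Section 3 treats covariates. Sections 4 and 5 discuss and conclude. Proofs are in the Appendix.

### 1.1 Related Works

Hodges and Lehmann [2] proved that the efficiency of MWU relative to the t-test is at least $108/125$, with equality at a parabolic density. Recent work carries this bound to design-based inference and covariate adjustment [3, 4], still with mean-based procedures as the competitor. Generalizations of MWU that transform ranks, rather than differences, are studied in [5].

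The closest work on kernels of differences concerns smoothing. Moriyama and Maesono [6] show that a smoothed Wilcoxon test has the same Pitman efficiency as MWU when its bandwidth tends to zero fast enough. Convoluted rank regression [7, 8] allows a fixed bandwidth. Cai et al. [8] give its asymptotic variance and the small-bandwidth limit of its efficiency, and evaluate fixed-bandwidth examples numerically. We know of no earlier bound on the gain over MWU that is uniform in the kernel, the bandwidth and the distribution.

Our proof borrows two ideas from analysis. Lemma 7 adapts the Carlen–Loss proof of the sharp Nash inequality [9] to the averaged autocorrelation studied in [10, 11, 12]. Lemma 6 uses Beckner's sharp Hausdorff–Young inequality [13], which Madrid and Ramos [11] applied to autocorrelation bounds.

### 1.2 Problem Setup and Preliminaries

Let $y_i=\theta z_i+\epsilon_i$, where $z_i\in\{0,1\}$ is the treatment. The errors are i.i.d., independent of the assignment, with distribution function $F$ and density $f$. We test $\theta=0$ against $\theta>0$. Throughout we assume
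$$I:=\int f^2(x)\,dx<\infty,$$
and $\epsilon,\epsilon'$ denote independent draws from $F$.

***Generalized U:*** For an odd nondecreasing kernel with $0<E\varphi^2(\epsilon-\epsilon')<\infty$, let
$$U_\varphi=\frac1{n_0n_1}\sum_{z_i=1}\sum_{z_j=0}\varphi(y_i-y_j).$$
Its mean is the between-unit effect $\delta(\theta)=E\varphi(\theta+\epsilon-\epsilon')$.

***S-shaped kernels:*** We call $\varphi$ *S-shaped* if it is also concave on $(0,\infty)$. Examples are:

- the sign and identity kernels;
- the logistic and probit kernels of [1], after subtracting $1/2$;
- the Laplace-type kernel $\operatorname{sign}(x)(1-e^{-|x|})$;
- the powers $\operatorname{sign}(x)|x|^\alpha$ with $0<\alpha<1$;
- the Huber kernels $\varphi_b(x)=\max\{-b,\min(x,b)\}$.

The class is closed under rescaling and nonnegative combinations. For unbounded kernels, the second-moment condition is always assumed.

***Statistical Efficiency:*** Let $h(x)=E\varphi(x-\epsilon')$, and define the efficacy
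$$e(\varphi,f)=\frac{\delta'(0)^2}{\operatorname{Var}h(\epsilon)}.$$
Suppose $n_1/n\to\lambda\in(0,1)$ and $\theta=t/\sqrt n$. By the projection theory of U statistics [14, Chapters 12 and 14], the standardized level-$\alpha$ test has limiting power $1-\Phi\big(z_\alpha-t\sqrt{\lambda(1-\lambda)e(\varphi,f)}\big)$. MWU has efficacy $12I^2$. Its Pitman efficiency relative to $U_\varphi$ is therefore
$$r(\mathrm{MWU},U_\varphi)=\frac{12I^2}{e(\varphi,f)}.$$

## 2 Generalized U Statistics

### 2.1 Efficiency with S-Shaped Kernels

Call a density *parabolic* if it is a location-scale transform of $\frac34(1-x^2)_+$.

**Theorem 1.** *Let $f$ be a square-integrable density, and let $\varphi$ be S-shaped with $0<E\varphi^2(\epsilon-\epsilon')<\infty$. Then*
$$e(\varphi,f)\le\frac{125}{9}I^2,\qquad\text{that is,}\qquad r(\mathrm{MWU},U_\varphi)\ge\frac{108}{125}.$$
*Equality holds if and only if $f$ is parabolic and $\varphi$ is linear on the support of $\epsilon-\epsilon'$.*

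The proof is in Appendix A.

The constant is also sharp within the logistic family alone, or the probit family alone. Indeed, suppose $\varphi$ is continuous and $\varphi'(0+)<\infty$. As $b\to\infty$, the kernel $b\varphi(x/b)$ and its one-sided derivatives converge locally uniformly to those of a linear kernel. At a parabolic density, the efficiency then tends to $108/125$.

### 2.2 One Score for All Bandwidths

Every S-shaped kernel is a mixture of the sign, identity and Huber kernels. Bounding the efficacy of each component would not prove Theorem 1, because mixing can lower the standard deviation. We instead bound $\delta'(0)$ by a covariance, which is linear in the kernel.

Let $q:[0,1]\to[-1,1]$ be the quantile function of $\frac34(1-x^2)_+$, so that $u=(2+3q-q^3)/4$. Put
$$\ell(u)=\tfrac54\big(1-q(u)^2\big),\qquad \psi(u)=\tfrac{25}{3}\,q(u).$$
For $b>0$ define
$$g_b(x)=F(x+b)-F(x-b),\qquad N_b=P(|\epsilon-\epsilon'|\le b),\qquad R_b=\int g_b(x)\,\ell(F(x))^2\,dx .$$
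For the Huber kernel $\varphi_b$, we have $N_b=\delta'(0)$ and $R_b=\operatorname{Cov}\big(h(\epsilon),\psi(F(\epsilon))\big)$.

**Theorem 2.** *For every square-integrable density and every $b>0$,*
$$N_b\le I\,R_b .$$
*The inequality is strict if $N_b<1$.*

The proof is in Appendix B. When $N_b\le 11/12$, we use two nearly sharp Fourier estimates. When $N_b>11/12$, we use the staircase shape of the set of quantile pairs that are more than $b$ apart.

### 2.3 Efficiency without Concavity

The conditions imposed in [1] are monotonicity and a finite second moment. These alone give no bound.

**Proposition 3.** *Let $f$ be uniform on $[0,1]$, let $0<\eta<1/2$, and let $\varphi(x)=\operatorname{sign}(x)\,1\{|x|>1-\eta\}$. Then $r(\mathrm{MWU},U_\varphi)=2\eta$.*

This kernel counts a win only when it exceeds a margin, and the margin is tuned to the edges of the support (Appendix C.1).

### 2.4 Efficiency under Specific Distributions

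The heavy-tailed examples of [1] are the lognormal and the Cauchy.

For a location shift of the standard **lognormal**, $I=e^{1/4}/(2\sqrt\pi)$ and the Fisher information is $2e^2$. By Theorem 1, every S-shaped kernel has efficiency at most
$$\frac{125}{72\pi e^{3/2}}<0.124$$
relative to the optimal parametric test. However it is tuned, it asymptotically needs more than eight times as many observations.

For the **Cauchy**, no bounded monotone kernel gains anything over MWU (Appendix C.2).

**Proposition 4.** *If $f$ is a Cauchy density, then $r(\mathrm{MWU},U_\varphi)\ge1$ for every nonzero, bounded, odd, nondecreasing $\varphi$.*

## 3 Generalized U with Covariates

The bound extends to procedures whose variance depends on the kernel only through $e(\varphi,f)$.

**Corollary 5.** *Let the errors be independent of treatment and covariates, with a square-integrable density.*

*(a) Suppose $y=m(w)+\theta z+\epsilon$, and the propensity $\pi(w)$ is bounded away from 0 and 1. Compute the doubly robust generalized U of [1] from the residuals $y-m(w)$, using the true $m$ and the true nuisance functions. Then the sign kernel has Pitman efficiency at least $108/125$ relative to every S-shaped kernel with finite second moment.*

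*(b) In a linear model, consider convoluted rank regression with a symmetric unimodal smoothing density and any fixed bandwidth. Its asymptotic covariance, as given in [8, equation (5)], is at least $108/125$ times that of Wilcoxon rank regression.*

The proof is in Appendix C.3.

## 4 Discussion

### 4.1 Implications for Application

For continuous outcomes and shift effects, the best S-shaped kernel asymptotically needs at least 86.4% of the sample that MWU needs. This holds even if the kernel is chosen with knowledge of $f$. Such a kernel may still be preferred because it defines a more meaningful effect or is easier to optimize. Large efficiency gains must come from elsewhere, such as covariates, repeated measurements or other scores.

### 4.2 Theoretical Scope

Our results concern Pitman efficiency for location shifts. They do not cover outcomes with an atom at zero. They also do not cover the doubly robust statistic computed from raw outcomes with prognostic covariates. Its variance involves $\operatorname{Var}(h(y)\mid w)$, which Theorem 2 does not control.

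## 5 Conclusion

Under location shifts of a square-integrable density, the Hodges–Lehmann constant $108/125$ holds against the entire class of S-shaped generalized U tests. The largest possible gain over Mann–Whitney in this class is the one that the t-test already achieves at the parabolic density.

## Appendix A: Efficiency of MWU over S-Shaped Kernels

We prove Theorem 1 from Theorem 2. Substituting $du=\frac34(1-q^2)\,dq$ gives
$$\int_0^1\ell=1,\qquad \int_0^1\ell^2=\frac{15}{14},\qquad \int_0^1\psi^2=\frac{125}9,\qquad \int_u^1\psi=\ell(u)^2. \tag{1}$$
In particular, $Z=\psi(F(\epsilon))$ is bounded, with mean zero and variance $125/9$.

**Mixture representation.** By concavity,
$$\varphi(x)=c_0\operatorname{sign}(x)+c_1x+\int_{(0,\infty)}\varphi_b(x)\,\mu(db).$$
Here $c_0=\varphi(0+)\ge0$ and $c_1=\varphi'(\infty)\ge0$. The measure $\mu=-d\varphi'$ is nonnegative and satisfies $\int\min(1,b)\,\mu(db)<\infty$.

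**The slope.** The density of $\epsilon-\epsilon'$ is continuous, is at most $I$, and equals $I$ at zero. For the Huber kernel,
$$\frac{E\varphi_b(\theta+\epsilon-\epsilon')}{\theta}=\frac1\theta\int_0^\theta P(|t+\epsilon-\epsilon'|\le b)\,dt\le\min(1,2bI).$$
Dominated convergence now gives
$$\delta'(0)=2Ic_0+c_1+\int N_b\,\mu(db). \tag{2}$$

**The covariance.** By (1), $\operatorname{Cov}(1\{\epsilon>x\},Z)=\ell(F(x))^2$. Let $k$ be nondecreasing and locally absolutely continuous, with $k(\epsilon)$ integrable. Fubini's theorem gives
$$\operatorname{Cov}(k(\epsilon),Z)=\int k'(x)\,\ell(F(x))^2\,dx.$$
For the sign, identity and Huber kernels, $h'$ equals $2f$, $1$ and $g_b$ respectively. Hence
$$\operatorname{Cov}(h(\epsilon),Z)=\frac{15}{7}c_0+c_1\int\ell(F)^2dx+\int R_b\,\mu(db). \tag{3}$$

**Comparison.** By Cauchy–Schwarz,
$$I\int\ell(F)^2dx\ge\Big(\int\ell(F)f\,dx\Big)^2=1. \tag{4}$$
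Compare (2) with (3) term by term, using $2<15/7$, (4) and Theorem 2. We obtain
$$0\le\delta'(0)\le I\operatorname{Cov}(h(\epsilon),Z)\le I\sqrt{\tfrac{125}{9}\operatorname{Var}h(\epsilon)},$$
which is the stated bound.

**Equality.** Equality forces $c_0=0$, and $N_b=1$ for $\mu$-almost every $b$. So $\varphi$ is linear on the support of $\epsilon-\epsilon'$. For these $b$ we have $R_b=\int\ell(F)^2dx$, so equality must also hold in (4). Thus $F'$ is a constant multiple of $\ell(F)$. Since $q'=5/(3\ell)$, the function $q(F(x))$ is affine on $\{0<F<1\}$, and $f$ is parabolic.

Conversely, for $f=\frac34(1-x^2)_+$ we have $I=3/5$. A kernel that is linear on $[-2,2]$ has efficacy $1/\operatorname{Var}\epsilon=5=\frac{125}9I^2$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Preliminaries

Fix $b$ and write $N=N_b$. Let $Q$ be the quantile function of $F$, and set
$$d(u)=1-g_b(Q(u)),\qquad\text{so that}\qquad \int_0^1d=1-N.$$
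For any bounded measurable $k\ge0$, Cauchy–Schwarz gives
$$I\int g_b\,k(F)^2\,dx\ge\Big(\int\sqrt{g_b}\,k(F)\,f\,dx\Big)^2=\Big(\int_0^1k\sqrt{1-d}\;du\Big)^2. \tag{5}$$

From $u(1-u)=(1-q^2)^2(4-q^2)/16$ we get the decomposition
$$\ell^2=\tfrac{25}4\,u(1-u)+\omega^2,\qquad \omega=\tfrac58|q|(1-q^2). \tag{6}$$
The function $\omega$ satisfies $\int_0^1\omega\,du=5/32$ and $\max\omega=5/(12\sqrt3)<1/4$.

### B.2 Two Fourier Estimates

Define
$$\beta=bI,\qquad A_b=\tfrac{25}4\,I\int g_b\,F(1-F)\,dx,\qquad G(\beta)=\tfrac{25}{12}\Big(\beta-\sqrt{\tfrac{33}{80}}\,\beta^{5/2}\Big).$$
Rescaling $\epsilon$ and $b$ together leaves $\beta$, $A_b$ and $N$ unchanged. We therefore take $b=1$, and so $\beta=I$, in the proofs of both lemmas.

**Lemma 6.** $A_b\ge G(\beta)$.

*Proof.* Let $p(x)=F(x+1)-F(x)$ and $v(u)=u(1-u)$. Then $g_1(x)=p(x)+p(x-1)$. The error formula for the trapezoid rule, applied to the quadratic $v$, gives
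$$p(x)\big[v(F(x))+v(F(x+1))\big]=2\int_{F(x)}^{F(x+1)}v(u)\,du-\tfrac13p(x)^3.$$
For almost every $u$, the set $\{x:F(x)<u<F(x+1)\}$ has length one. Integrating over $x$ therefore gives
$$\int g_1F(1-F)\,dx=\tfrac13\Big(1-\int p^3\Big).$$

Use the Fourier transform with kernel $e^{-2\pi ix\xi}$. Beckner's inequality [13] at exponent $3/2$ states that $\|\hat k\|_3^3\le\frac{\sqrt3}2\|k\|_{3/2}^3$. We have $|\hat p(\xi)|=|\hat f(\xi)|\,|\sin(\pi\xi)/(\pi\xi)|$. Hölder's inequality and Plancherel's theorem then give
$$\int p^3\le\frac{\sqrt3}2\|\hat p\|_{3/2}^3\le\frac{\sqrt3}2\,I^{3/2}\Big(\int\frac{\sin^6\pi\xi}{(\pi\xi)^6}\,d\xi\Big)^{1/2}=\frac{\sqrt3}{2}\sqrt{\frac{11}{20}}\,I^{3/2}=\sqrt{\frac{33}{80}}\,I^{3/2}.\qquad∎$$

**Lemma 7.** *For $0<t<\pi$,*
$$N\le P_t(\beta):=2\beta\,\frac{\sin t}{t}+\frac{t-\sin t}{\pi}.$$
*Letting $t\to0$ also gives $N\le 2\beta$.*

*Proof.* Replacing $f$ by its symmetric decreasing rearrangement preserves $I$. By the Riesz rearrangement inequality [15, Chapter 3], it does not decrease $N=\iint_{|x-x'|\le1}f(x)f(x')\,dx\,dx'$. So assume that $f$ is symmetric decreasing.

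Let $L=\pi/t>1$, and let $\tilde f$ be the $2L$-periodic extension of $f|_{[-L,L]}$. Define
$$\mathcal E=\tfrac12\iint_{|x-x'|\le1}\big(f(x)-f(x')\big)^2=2I-N,$$
$$\tilde{\mathcal E}=\tfrac12\iint_{|x|\le L,\ |x-x'|\le1}\big(f(x)-\tilde f(x')\big)^2.$$

We claim that $\tilde{\mathcal E}\le\mathcal E$. Pairs inside $[-L,L]$ contribute equally to both. Write a pair straddling $L$ as $(L-\alpha,L+\gamma)$, with $(\alpha,\gamma)$ in the triangle $\alpha,\gamma>0$, $\alpha+\gamma\le1$. Then $\tilde f(L+\gamma)=f(L-\gamma)$. Both $f(L-\alpha)$ and $f(L-\gamma)$ are at least $f(L)$, and the triangle is symmetric. Therefore
$$\tfrac12\iint\big(f(L-\alpha)-f(L-\gamma)\big)^2\le\iint\big(f(L-\alpha)-f(L)\big)^2\le\iint\big(f(L-\alpha)-f(L+\gamma)\big)^2.$$
The left side is the contribution of these pairs to $\tilde{\mathcal E}$, and the right side is their contribution to $\mathcal E$. The same argument applies at $-L$, which proves the claim.

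Let $\bar f\le1/(2L)$ be the mean of $f$ on $[-L,L]$. The form $\tilde{\mathcal E}$ has Fourier multipliers $2(1-\sin(nt)/(nt))$ for $n\ne0$. Since $|\sin nt|\le|n|\sin t$,
$$\tilde{\mathcal E}\ge2\Big(1-\frac{\sin t}t\Big)\int_{-L}^L(f-\bar f)^2.$$
Outside $[-L,L]$ we have $f\le\bar f$, so $I\le\int_{-L}^L(f-\bar f)^2+\bar f$. Combining these bounds,
$$2I-N\ge2\Big(1-\frac{\sin t}t\Big)\Big(I-\frac t{2\pi}\Big),$$
which rearranges to the statement. ∎

### B.3 The Case $N\le11/12$

Since $\sqrt{1-d}\ge1-d$,
$$\int_0^1\omega\sqrt{1-d}\ge\frac5{32}-\frac{1-N}4.$$
Combine this with (5), (6) and the tangent bound $x^2\ge0.26x-0.0169$. We get
$$IR_b\ge A_b+\max\{0,\ 0.065N-0.0413\}.$$
It therefore suffices to prove
$$A_b>\min\{N,\ H(N)\},\qquad\text{where } H(x)=0.935x+0.0413. \tag{7}$$

By Lemma 7, each line in Table 1 is an upper bound for the right side of (7).

**Table 1: Linear bounds compared with $G$.** Values of the lines are rounded up, and values of $G$ are rounded down.

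| Range of $\beta$ | Bound used | Line above it | Line at endpoints | $G$ at endpoints |
|---|---|---|---|---|
| $[0,\ 0.15]$ | $2\beta$ | $2\beta$ | 0, 0.3000 | 0, 0.3008 |
| $[0.15,\ 0.28]$ | $P_{0.9}$ | $1.741\beta+0.0372$ | 0.2984, 0.5247 | 0.3008, 0.5278 |
| $[0.28,\ 0.40]$ | $P_{1.4}$ | $1.408\beta+0.132$ | 0.5263, 0.6952 | 0.5278, 0.6979 |
| $[0.40,\ 0.56]$ | $H\circ P_{1.85}$ | $0.972\beta+0.306$ | 0.6948, 0.8504 | 0.6979, 0.8526 |
| $[0.56,\ 0.655]$ | $H\circ P_{2.4}$ | $0.5263\beta+0.5546$ | 0.8494, 0.8994 | 0.8526, 0.8999 |

The function $G$ is concave. So it lies strictly above each line on the corresponding range, except at $\beta=0$. With Lemma 6, this proves (7) for $0<\beta\le0.655$.

For $\beta>0.655$, note that $A_b$ is nondecreasing in $b$. Applying Lemma 6 at bandwidth $0.655/I$ gives
$$A_b\ge G(0.655)>0.8999>H(11/12)\ge H(N).$$
Thus $IR_b>N$ whenever $N\le11/12$.

### B.4 The Case $N>11/12$

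If $N=1$, then (5) with $k=\ell$ gives $IR_b\ge1$. So assume that $s=(1-N)/2$ satisfies $0<s<1/24$.

**Step 1: reduction.** Call $u$ and $u'$ *separated* if $|Q(u)-Q(u')|>b$. The set $S$ of separated pairs with $u<u'$ has area $s$. A pair stays in $S$ when $u$ decreases or $u'$ increases. Up to endpoints, the points separated from $u$ therefore form two intervals, $(0,d_-)$ and $(1-d_+,1)$, where
$$d_-\le u,\qquad d_+\le1-u,\qquad d_-+d_+=d(u).$$

Define
$$\tau(x)=\frac2{1+\sqrt{1-x}},\qquad W(u)=\ell(u)\,\tau(d(u)),$$
$$K=\int_0^1W(u)\,d(u)\,du=\iint_S\big(W(u)+W(u')\big)\,du\,du'.$$
Since $1-\sqrt{1-x}=x\tau(x)/2$, inequality (5) with $k=\ell$ gives $\sqrt{IR_b}\ge1-K/2$. Also $\sqrt N=\sqrt{1-2s}\le1-s-s^2/2$. It therefore suffices to prove
$$K<2s+s^2. \tag{8}$$

**Step 2: elementary bounds.** We have $\ell\le5/4$ and
$$\ell(u)\le0.042+2.5\sqrt{u(1-u)}\le0.083+2.26\sqrt u. \tag{9}$$
The first inequality holds because
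$$\ell-2.5\sqrt{u(1-u)}=\frac{5q^2(1-q^2)/16}{1+\sqrt{1-q^2/4}}\le\frac{5/64}{1+\sqrt3/2}<0.042.$$
The second follows from $\sqrt{1-u}\le1-u/2$ and $\max_{x\ge0}(0.24x-1.25x^3)<0.041$.

The function $\tau$ is increasing. The ratio $\tau(x)/\sqrt x$ has a concave reciprocal, so its maximum on any interval is attained at an endpoint. We use the following upper bounds.

| $x$ | 0.19 | 0.3 | 0.4 | 0.95 | 1 |
|---|---|---|---|---|---|
| $\tau(x)$ | 1.053 | 1.089 | 1.128 | 1.635 | 2 |
| $\tau(x)/\sqrt x$ | 2.415 | 1.989 | 1.782 | 1.677 | 2 |

**Step 3: bounds on $W$.** Call $\min(u,1-u)$ the *depth* of $u$. Let $M(a)\le s$ be the area of the pairs in $S$ that have a coordinate of depth at most $a$.

Suppose $u$ has depth $a$. The rectangles $(0,u)\times(1-d_+,1)$ and $(0,d_-)\times(u,1)$ are both counted in $M(a)$. Hence
$$M(a)\ge u\,d_++(1-u)\,d_--d_-d_+\ge u(1-u)\,d(u), \tag{10}$$
where the last step uses $d_-d_+\le u^2d_++(1-u)^2d_-$.

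By (9) and (10), $W(u)\le\tau(d)\big(0.042+2.5\sqrt{M(a)/d}\,\big)$ whenever $d=d(u)>0$. In particular,
$$W(u)\le0.084+5\sqrt{M(a)}\qquad\text{if } d(u)\ge0.3. \tag{11}$$
Since $\sqrt s<0.2042$, we obtain:

- $W<1.11$ if $d\ge0.3$;
- $W<1.28$ if $0.19\le d\le0.3$;
- $W\le1.25\cdot1.053<1.32$ if $d\le0.19$.

Moreover $\tau(x)-1\le x\tau(x)/2$. Therefore
$$W\le1.32,\qquad \int_0^1W\le1+K/2\le1+1.32s\le1.055. \tag{12}$$

**Step 4: an average bound.** Let $T(u)$ be the set of points that are separated from $u$ and have greater depth. We claim that, if $u$ has depth $a$ and $|T(u)|>0$, then
$$W(u)+\frac1{|T(u)|}\int_{T(u)}W\le1.425+4.5\sqrt{M(a)}. \tag{13}$$
By reflection we may take $u=a<1/2$. Write $M=M(a)$ and $d_\pm=d_\pm(a)$. Then $T(a)=(1-d_+,\,1-a)$ and $a<d_+$. Also $ad_+\le M<1/24$.

*Case 1: $d_+>0.9$.* Here $a<0.0463$, so $|T(a)|>0.8537$. By (12), the average in (13) is at most $1.055/0.8537<1.236$. By (11), the left side of (13) is then at most $1.32+5\sqrt M$. This suffices because $\sqrt M<0.21$.

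In the remaining cases $d_+\le0.9$, and then $2a+d_+\le1$. This is clear if $d_+\le1/3$. Otherwise it follows from $x+1/(12x)<1$ on $[1/3,\,0.9]$. Put $m=M/a$. The first inequality in (10) gives $M\ge ad_++(1-a-d_+)d_-\ge a\,d(a)$. Thus
$$d(a)\le m,\qquad d(a)\le a+d_+\le\frac{1+d_+}2\le0.95.$$

*Case 2: $d_+\le0.9$ and $m\ge0.3$.* Let $x=\min(m,0.95)$. Then $W(a)\le\tau(x)\ell(a)$ and $ax\le M$.

- If $x\ge0.4$, the first bound in (9) gives $W(a)\le0.042\cdot1.635+2.5\cdot1.782\sqrt M$.
- If $x\le0.4$, the second gives $W(a)\le0.083\cdot1.128+2.26\cdot1.989\sqrt M$.

Either way, $W(a)\le0.1+4.5\sqrt M$. Adding $1.32$ for the average proves (13).

*Case 3: $d_+\le0.9$ and $m<0.3$.* Take $u'=1-c\in T(a)$, so that $a<c<d_+\le m$.

We first show that $d(u')\le m$. Write $d'_\pm=d_\pm(u')$. The disjoint rectangles
$$(0,d'_-)\times(1-a,1)\qquad\text{and}\qquad(d'_-,u')\times\big(1-\min(a,d'_+),\,1\big)$$
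are both counted in $M$. Hence
$$am\ge a\,d'_-+(1-c-d'_-)\min(a,d'_+).$$
This gives $d'_-\le m<0.3$. It also rules out $d'_+\ge a$, which would imply $m\ge1-c>0.7$. Since $1-c-d'_->0.4>a$, we conclude that $am\ge a\,d(u')$.

So both $d(a)$ and $d(u')$ are below $0.3$. By (9),
$$W(a)+W(u')\le1.089\Big(0.084+2.5\big(\sqrt{a(1-a)}+\sqrt{c(1-c)}\,\big)\Big).$$
Write $a=\sin^2\alpha$ and $c=\sin^2\gamma$ with acute angles, and let $C=\cos(\gamma-\alpha)\in[\sqrt{0.7},1]$. Then
$$\begin{aligned}\sqrt{a(1-a)}+\sqrt{c(1-c)}-1.65\sqrt{ac}&=C\sin(\alpha+\gamma)+0.825\cos(\alpha+\gamma)-0.825\,C\\&\le\sqrt{C^2+0.825^2}-0.825\,C\ \le\ 0.485.\end{aligned}$$
The last function is convex in $C$, so the final bound is checked at the two endpoints. Since $ac\le M$, we get $W(a)+W(u')\le1.412+4.493\sqrt M$. This proves (13).

**Step 5: summation.** Assign each pair in $S$ to its coordinate of smaller depth; ties have area zero. Then $M$ is absolutely continuous on $[0,1/2]$, with
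$$M'(a)=|T(a)|+|T(1-a)|\ \text{ a.e.},\qquad M(0)=0,\qquad M(1/2)=s.$$
By (13),
$$K\le\int_0^{1/2}\big(1.425+4.5\sqrt{M(a)}\,\big)M'(a)\,da=1.425\,s+3s^{3/2}.$$
For $s\le1/24$ we have $3\sqrt s-s<0.571$. Hence $K<1.996\,s+s^2$, which proves (8) and completes the proof of Theorem 2. ∎

## Appendix C: Details on Examples and Covariates

### C.1 Proof of Proposition 3

The kernel has unit jumps at $\pm(1-\eta)$, where the density of $\epsilon-\epsilon'$ equals $\eta$. So $\delta'(0)=2\eta$. On $[0,1]$,
$$h(x)=(x-1+\eta)_+-(\eta-x)_+,$$
which has variance $2\eta^3/3$. The efficacy is therefore $6/\eta$, while $12I^2=12$. ∎

### C.2 Proof of Proposition 4

By a change of location and scale, take $f$ to be standard Cauchy. The density of $\epsilon-\epsilon'$ at $t$ is then $4I/(4+t^2)$. The Fourier series of the square function, evaluated at $2\arctan x$, gives
$$F(x)(1-F(x))=\frac14-\frac{\arctan^2x}{\pi^2}=\frac16-\frac1{\pi^2}\sum_{n\ge1}\frac1{n^2}\operatorname{Re}\Big(\frac{x-i}{x+i}\Big)^n.$$

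Each power is bounded and analytic in the upper half-plane. By the Poisson formula, its expectation at $x=\epsilon+t$ is $\zeta^n$, where $\zeta=t/(t+2i)$. Since $\operatorname{Re}\zeta=|\zeta|^2=t^2/(4+t^2)$, we have $\operatorname{Re}\zeta^n\le t^2/(4+t^2)$ for all $n\ge1$. Therefore
$$6E\big[F(\epsilon+t)(1-F(\epsilon+t))\big]\ge\frac4{4+t^2}.$$
Multiply by $I$ and integrate against $d\varphi(t)$. This gives
$$\delta'(0)\le6I\int F(1-F)\,dh=12I\operatorname{Cov}\big(h(\epsilon),F(\epsilon)\big)\le I\sqrt{12\operatorname{Var}h(\epsilon)}.\qquad∎$$

### C.3 Proof of Corollary 5

(a) For residual outcomes, the pairwise outcome regression $g_{ij}$ of [1] is the constant $\delta(\theta)$. The statistic has mean $\delta(\theta)$, and its influence function at $\theta=0$ is
$$\Big(\frac z{\pi(w)}-\frac{1-z}{1-\pi(w)}\Big)h(\epsilon).$$
Its efficacy is thus $e(\varphi,f)\big/E\big[1/(\pi(1-\pi))\big]$. The denominator does not depend on $\varphi$, so Theorem 1 applies.

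(b) Let $k$ be the smoothing density at the chosen bandwidth. The derivative of the convoluted loss is $\varphi(x)=2\int_0^xk$, which is bounded and S-shaped. The covariance in [8, equation (5)] is $\Sigma^{-1}/e(\varphi,f)$, where $\Sigma$ is the covariance of the regressors. For Wilcoxon rank regression it is $\Sigma^{-1}/(12I^2)$. Theorem 1 gives the comparison. ∎
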